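# A Sharp Overload Threshold for Network Reconfiguration with Line Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well one can approximate the cheapest set of circuits whose addition to a fixed backbone brings an electrical flow within its line limits. This is the DC transmission expansion problem. It is non-monotone, since adding a circuit can overload other lines. For a network of identical lines, the answer changes abruptly when the permitted overload crosses $\sqrt2$. If lines may run at $(1+\varepsilon)\sqrt2$ times their rating, then on every graph, repeatedly reinforcing the most overloaded line costs $O(1/\varepsilon)$ times the optimum with no overload. Unless P = NP, the factor $1/\varepsilon$ is optimal up to a constant, and at overload $\sqrt2$ or less even a factor $m^{1/9}$ is unattainable on graphs with $m$ edges. For general networks the threshold is $\sqrt{1+\kappa}$, where $\kappa$ is the stretch of a circuit over the backbone. The best ratio above it is $\Theta(\Gamma/\varepsilon)$, where $\Gamma$ is the spread of normalized prices. The upper bound holds against a linear program, so it extends to controllable generation.

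## 1 Introduction

Let $G=(N,E)$ be an undirected graph with $n$ nodes and $m$ edges, which we call *corridors*. Let $A$ be its incidence matrix, with rows $a_e^\top$. Corridor $e$ has installed conductance $b_e\ge0$ and a limit $\theta_e>0$ on its potential difference. Additional circuits of conductance $w_e>0$ can be switched into it at price $c_e>0$ each, so one circuit is rated for a flow of $w_e\theta_e$. Given net injections $d\perp\mathbf 1$, we seek a *plan* $s$ that solves

$$
\begin{aligned}
\mathrm{OPT}:=\min_{s,x}\quad & c^\top s &&\text{(Cost)}\\
\text{s.t.}\quad & L_sx=d &&\text{(Physics)}\\
& |a_e^\top x|\le\theta_e\quad\forall e\in E &&\text{(Limits)}\\
& s\in\mathbb Z_{\ge0}^m, &&\text{(Switching)}
\end{aligned}
$$

where $L_s:=\sum_e(b_e+s_ew_e)a_ea_e^\top$. The installed network, with Laplacian $L_0$, is the *backbone*.

Two parameters govern the problem. The *stretch bound* is any number $\kappa\ge\max_e w_e\,a_e^\top L_0^\dagger a_e$. The *price spread* $\Gamma$ is the ratio of the largest to the smallest value of $c_e/(w_e\theta_e^2)$. Three cases show what they mean.

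1. *Reinforcement with one conductor type.* A circuit of length $l_e$ has $w_e=1/l_e$, $\theta_e=l_e$ and $c_e=l_e$, and every corridor already holds one. Then $\kappa=\Gamma=1$, whatever the topology and the lengths.
2. *Strong backbones.* If every corridor already holds $j$ circuits, we may take $\kappa=1/j$. We may always take $\kappa=2\max_ew_e/\lambda_2(L_0)$.
3. *New corridors.* We allow $b_e=0$. In that case $\theta_e$ is an angle-difference limit that applies whether or not the corridor is built.

For each fixed $\kappa>0$, and assuming P ≠ NP, we prove the following characterization.

| Factor by which limits may be exceeded | Best cost ratio in polynomial time |
|---|---|
| $(1+\varepsilon)\sqrt{1+\kappa}$, with $0<\varepsilon\le1$ | $\Theta(\Gamma/\varepsilon)$ |
| $\sqrt{1+\kappa}$ or less | worse than $m^{1/9}$, even for $\Gamma=1$ |

### 1.1 Motivation

Talkington, Ostrovskii and Molzahn [15] switch edges into a backbone to minimize the congestion $d^\top L_s^\dagger d$. They leave line limits and controllable generation as the main directions for future work.

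Line limits change the nature of the problem. Congestion is convex in $s$ and never increases when a circuit is added. The largest line loading has neither property, which is Braess's paradox for power grids [18]. Fixing one overload can create another, and it is not evident that this process stops at a reasonable cost.

Our starting point is the gradient formula of [15]. After normalization, the partial derivative of congestion in a corridor is minus the squared loading of that corridor. Reinforcing the most overloaded line is therefore steepest descent on congestion. We show that any plan that meets the limits gives a lower bound on congestion, which restricts how long a steep descent can continue.

**Applications of interest.** The program above is the basic DC model of transmission expansion planning [7, 16]. Reinforcing the worst line and recomputing the power flow is perhaps its simplest heuristic. Our results show that this heuristic has the best possible threshold and, up to a constant, the best possible cost ratio.

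By linearity, the guarantee can also be read without any overload. The heuristic meets the limits exactly, at $O(\Gamma/\varepsilon)$ times the optimal cost for the demand $(1+\varepsilon)\sqrt{1+\kappa}\,d$.

### 1.2 Related work

**Energy objectives.** Besides [15], approximation algorithms are known for designing networks with small $s$–$t$ effective resistance [1] and for spectral network design [9]. These objectives improve as edges are added, and they do not constrain individual line flows.

**Switching and expansion with limits.** Lehmann, Grastien and Van Hentenryck [10] proved hardness and inapproximability for DC switching with exact limits. The complexity of expansion planning is studied in [11, 17]. Practical methods include mixed-integer formulations (see [8] for recent work) and heuristics guided by linear relaxations. The relaxation used here is essentially the hybrid model of Villasana, Garver and Salon [16]. We know of no earlier constant-factor guarantee on general graphs at any constant overload, and of no earlier identification of an overload threshold.

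**Algorithmic tools.** Tracking the energy while reweighting congested edges goes back to Christiano et al. [2]. Ene and Vladu [4] raise the conductance of edges with large potential differences, much as we do. In those works the weights are a device for solving a convex problem. Here they are the output, and they must compete with a nonconvex optimum that may be far smaller than the backbone. Bicriteria guarantees and network design results for traffic equilibria [14, 6] are related in spirit.

**Mechanics.** The ladder in our lower bound is an electrical version of the shear-lag model [3]. Its analysis is a discrete energy balance in the style of Maxwell's equal-area rule and Rice's path-independent integral [13].

## 2 Preliminaries

**Definition 2.1 (Load and approximation).** For a plan $s$, put $\Delta_e(s):=a_e^\top L_s^\dagger d$ and
$$\operatorname{load}(s):=\max_e|\Delta_e(s)|/\theta_e.$$
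An *$(\alpha,\lambda)$-approximation* is a polynomial-time algorithm that returns a plan of load at most $\lambda$ and cost at most $\alpha\cdot\mathrm{OPT}$.

**Definition 2.2 (Congestion and leverage).** The *congestion* of a plan is $\varphi(s):=d^\top L_s^\dagger d$. The *leverage* of a new circuit in corridor $e$ is $\ell_e(s):=w_ea_e^\top L_s^\dagger a_e$.

We write $\beta:=1+\kappa$ and $\sigma_e:=w_e\theta_e^2$. In the upper bounds, prices are scaled so that $\sigma_e\le c_e\le\Gamma\sigma_e$. All input data are rational.

### 2.1 Relaxed problem formulation

The model rests on two assumptions. The first is shared with [15]. Section 3.3 shows that the second cannot be dropped.

**Assumption 1.** The corridors with $b_e>0$ form a connected spanning subgraph.

**Assumption 2.** Every corridor accepts any number of additional circuits.

If new circuits are exempted from the voltage law, we obtain the linear program
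$$
\mathrm{LP}:=\min_{z,g}\Big\{\sum_e\frac{c_e|g_e|}{w_e\theta_e}\ :\ L_0z+A^\top g=d,\quad |a_e^\top z|\le\theta_e\ \ \forall e\Big\}.\tag{1}
$$
A plan $s^\star$ of load at most one gives the feasible point
$$
z=L_{s^\star}^\dagger d,\qquad g_e=s_e^\star w_e\,a_e^\top z.\tag{2}
$$
This point has objective value at most $c^\top s^\star$ and satisfies $g^\top Az\ge0$. In particular, $\mathrm{LP}\le\mathrm{OPT}$.

### 2.2 First-order information

The following standard lemma gives a finite-step form of the gradient formula in [15].

**Lemma 1 (Adding circuits).** Let $s'$ be obtained from $s$ by adding $j$ circuits to corridor $e$. Then no leverage increases, and
$$
\varphi(s)-\varphi(s')=\frac{j\,w_e\Delta_e(s)^2}{1+j\ell_e(s)},\qquad
\ell_e(s')=\frac{\ell_e(s)}{1+j\ell_e(s)}.
$$
Moreover, $w_e\Delta_e(s)^2\le\ell_e(s)\varphi(s)$.

### 2.3 Structural properties of congestion

Congestion may be enormous compared with OPT, so a multiplicative estimate of it is of no use here. The next lemma subtracts a baseline and bounds the remainder from both sides.

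**Lemma 2 (Two-sided bound).** Let $(z,g)$ be feasible for (1). Put $k:=\sum_e\theta_e|g_e|$ and $\psi(s):=\varphi(s)-z^\top L_0z$. Then every plan $s$ satisfies
$$
2g^\top Az-\sigma^\top s\ \le\ \psi(s)\ \le\ 2k\cdot\operatorname{load}(s).
$$

Both lemmas are proved in Appendix A.1.

## 3 Main Results

### 3.1 Greedy reinforcement

> **Algorithm 1: Reinforce$(d,\kappa,\lambda)$**
>
> Set $s\leftarrow0$. While $\operatorname{load}(s)>\lambda$:
> 1. Choose a corridor $e$ that maximizes $|\Delta_e(s)|/\theta_e$.
> 2. Set $s_e\leftarrow s_e+\lfloor\kappa/\ell_e(s)\rfloor$.
>
> Return $s$.

Each step adds at least one circuit, because $\ell_e(s)\le\kappa$. The batches serve only to keep the running time polynomial. Adding one circuit at a time gives the same cost bound.

**Theorem 1 (Above the threshold).** Let $\varepsilon>0$ and $\lambda=(1+\varepsilon)\sqrt{1+\kappa}$. Algorithm 1 returns a plan $s$ with load at most $\lambda$ and
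$$
c^\top s\ \le\ \frac{\Gamma\sqrt{1+\kappa}}{\varepsilon}\,\min\{4\,\mathrm{OPT},\ 6\,\mathrm{LP}\}.
$$
Each iteration uses two Laplacian solves. The number of iterations is at most $\|s\|_1$, and it is polynomial in the input size and $1/\kappa$.

The proof is in Appendix A.2. The threshold comes from comparing two rates. A circuit placed on a line with loading $\mu$ lowers $\psi$ by at least $\sigma_e\mu^2/\beta$. It lowers the left side of Lemma 2 by only $\sigma_e$. When $\mu>\sqrt\beta$, each circuit uses up part of a finite gap.

**Corollary 1.1 (One conductor type).** In case 1 of the introduction, Algorithm 1 is a $(4\sqrt2/\varepsilon,\ (1+\varepsilon)\sqrt2)$-approximation. With $\lambda=10$, it spends no more than OPT.

**Corollary 1.2 (Controllable generation).** Let $d$ range over a polytope $\mathcal D\subset\mathbf 1^\perp$, which may encode generator ranges and a cap on generation cost. For fixed $\kappa$, one can find in polynomial time some $d\in\mathcal D$ and a plan with load at most $(1+\varepsilon)\sqrt\beta$ and cost at most
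$$\frac{6\Gamma\sqrt\beta}{\varepsilon}\min_{d'\in\mathcal D}\mathrm{OPT}(d').$$

For Corollary 1.2, solve (1) with $d\in\mathcal D$ as a variable, and then run Algorithm 1 on the resulting $d$.

### 3.2 Hardness primitives

Call an instance *uniform* if $G$ is simple and every corridor has $b_e=\theta_e=1$ and $w_e=\kappa$. For $\kappa=1$, this is an unweighted graph to which parallel copies of edges may be added. All our lower bounds use uniform instances.

Each instance has a ground node $o$, whose injection balances all the others. Potentials are normalized so that $x_o=0$. Fix an overload $\lambda\ge1$, a budget $B$, and an integer scale $\Lambda\ge1$. A plan is *admissible* if its load is at most $\lambda$ and $\|s\|_1\le B$. An edge is *untouched* if $s_e=0$.

**Links.** A *link* of conductance $\gamma$ and length $q\ge2$ joins two nodes by $\gamma q$ internally disjoint paths of $q$ edges each. Its interior nodes have zero injection. Under any plan its effective conductance is at least $\gamma$.

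We fix one length $q>\lambda B\Lambda$ and call links of that length *rigid*. The *stray current* of a rigid link is its actual current minus $\gamma$ times its potential drop.

**Lemma 3 (Rigid links).** Under an admissible plan, the absolute stray currents of all rigid links sum to at most $1/\Lambda$.

To *tie* a node $v$ to level $P$ with conductance $\gamma$, we join $v$ to $o$ by a rigid link of conductance $\gamma$ and add $\gamma P$ to $d_v$. Up to its stray current, the tie draws a net current $\gamma(x_v-P)$ from $v$.

**Fuses.** A fuse is a subnetwork made of ties, injections and $T$ *marked* edges. It meets the rest of the network only at $o$ and at a *head* node $v_0$. Its *intake* $J$ is the net current reaching $v_0$ along edges outside the fuse. It is *blown* if every marked edge is reinforced.

**Definition 3.1.** An *upper fuse at level $P$*, with constant $C\ge1$, has two properties.

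- **(F1)** If it is untouched and $q\ge|P|+T$, it has an equilibrium with $x_{v_0}=P$, $J=0$, and all potential drops at most one in absolute value.
- **(F2)** Under every admissible plan that does not blow it, $x_{v_0}\le P+C\Lambda$ and $J\le C$.

A *lower fuse* is defined in the same way, with $x_{v_0}\ge P-C\Lambda$ and $J\ge-C$ in (F2).

**Lemma 4 (Fuses).** Upper and lower fuses exist at every level, with either of the following sets of parameters.

- **(a)** Any $\lambda\ge1$, with $\Lambda=T=1$ and $C=2\lambda+1$.
- **(b)** Any $\Lambda\ge\Lambda_0$, with $\lambda=\sqrt\beta+1/\Lambda$, $T=\lfloor c_0\Lambda^2\rfloor$ and $C=3\beta$. The constants $\Lambda_0,c_0>0$ depend only on $\kappa$.

In both cases the tie conductances are integer multiples of $1/(T\Lambda^2)$ and sum to $O(1)$.

Lemmas 3 and 4 are proved in Appendices A.3 and A.4. Part (b) is the core of the lower bound. A disturbance of current $O(1)$ and potential $O(\Lambda)$ forces $\Omega(\Lambda^2)$ reinforcements, however they are placed.

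### 3.3 A matching lower bound

**Theorem 2 (Optimality of the threshold and the ratio).** Fix a rational $\kappa>0$ and assume P ≠ NP. The following hold on uniform instances.

1. For every $\bar\varepsilon>0$ there is $c_1=c_1(\kappa,\bar\varepsilon)>0$ with this property. For all fixed $\varepsilon\in(0,\bar\varepsilon]$ and rational $\Gamma\ge1$, there is no $\big(c_1\Gamma/\varepsilon,\ (1+\varepsilon)\sqrt{1+\kappa}\big)$-approximation for prices in $\{1,\Gamma\}$.
2. There is no $\big(m^{1/9},\sqrt{1+\kappa}\big)$-approximation, even for unit prices.
3. For every fixed $\lambda\ge1$, there is no $(m^{1/3},\lambda)$-approximation for unrestricted prices.

The proof is in Appendix A.5.

*Remark.* The cheap plans in the proof of part 3 never touch the expensive corridors. The same gap therefore holds with unit prices if those corridors accept no circuits at all. So without Assumption 2, it is NP-hard to meet line limits under a budget in the model of [15], even with any constant overload and a polynomial violation of the budget.

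## 4 Numerical Illustration

A closed-form example shows the mechanism behind Lemma 4(b). It is not used in the proofs.

Take a two-sided infinite path with unit conductances, and tie node $i$ to level $-i$ by an ideal conductance $\gamma$. Every path edge then has loading exactly one. Now add one circuit to each edge to the left of node $0$.

Let $h(\gamma)=1-r$, where $r\in(0,1)$ solves $r+1/r=2+\gamma$. The change in potential decays with ratio $1-h(\gamma)$ to the right and $1-h(\gamma/\beta)$ to the left. Current balance at node $0$ shows that the first untouched edge has loading
$$
1+\frac{\kappa\,h(\gamma)}{h(\gamma)+\beta h(\gamma/\beta)+\gamma}\ \longrightarrow\ 1+\frac{\beta-1}{1+\sqrt\beta}=\sqrt\beta\qquad(\gamma\to0).
$$
For $\kappa=1$ the values are as follows.

| $\gamma$ | $1$ | $10^{-2}$ | $10^{-4}$ |
|---|---|---|---|
| Loading | $1.236$ | $1.394$ | $1.412$ |

Reinforcing that edge only shifts the picture by one step. If the permitted overload is below $\sqrt\beta$ and $\gamma$ is small, the overload moves down the line indefinitely.

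## 5 Conclusion

For a single demand vector, we have located the overload at which expansion planning becomes approximable within a constant factor. Above that overload we have determined the best cost ratio up to a constant, and greedy reinforcement attains it.

Our guarantees do not cover opening installed lines, or dropping the angle limits on unbuilt corridors. For $S$ demand scenarios, Appendix B gives overload $(1+\varepsilon)\sqrt{S(1+\kappa)}$. The right dependence on $S$ remains open.

## A Proofs

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The Sherman–Morrison formula on $\mathbf 1^\perp$ gives
$$
L_{s'}^\dagger=L_s^\dagger-\frac{jw_e}{1+j\ell_e(s)}\,L_s^\dagger a_ea_e^\top L_s^\dagger .
$$
Evaluating this quadratic form at $d$ and at the rows of $A$ gives the two identities and the monotonicity of leverages. The last claim is the Cauchy–Schwarz inequality for the form $L_s^\dagger$. ∎

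*Proof of Lemma 2.* Recall that $\varphi(s)=\max_y\{2d^\top y-y^\top L_sy\}$, with maximizer $x=L_s^\dagger d$. Substitute $d=L_0z+A^\top g$. The choice $y=z$ gives
$$
\varphi(s)\ge z^\top L_0z+2g^\top Az-\sum_es_ew_e(a_e^\top z)^2\ge z^\top L_0z+2g^\top Az-\sigma^\top s .
$$
Taking $y=x$ and using $L_s\succeq L_0$ gives
$$
\varphi(s)\le\big(2z^\top L_0x-x^\top L_0x\big)+2g^\top Ax\le z^\top L_0z+2k\cdot\operatorname{load}(s).\qquad∎
$$

### A.2 Proof of Theorem 1

*Termination.* Suppose the algorithm selects $e$ and adds $j$ circuits. Since $\kappa/\ell_e\ge1$, we have $\kappa/2\le j\ell_e\le\kappa$. By Lemma 1, this step divides $\ell_e$ by at least $1+\kappa/2$, and no step increases $\ell_e$.

When $e$ is selected, we have $\sigma_e<w_e\Delta_e^2\le\ell_e\varphi(0)$. Hence $e$ is selected at most
$$
1+\frac{\log\max\{1,\kappa\varphi(0)/\sigma_e\}}{\log(1+\kappa/2)}
$$
times, and each of its batches has size at most $\kappa\varphi(0)/\sigma_e$. The iteration count and all bit lengths are therefore polynomial. An iteration needs only $L_s^\dagger d$ and $L_s^\dagger a_e$.

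*Cost.* Fix a feasible point $(z,g)$ of (1), and define $k$ and $\psi$ as in Lemma 2. Since $c_e\ge\sigma_e$, the number $k$ is at most the objective value of $(z,g)$. If $k=0$, the backbone already meets the limits and the algorithm returns $0$. So assume $k>0$.

Let $s^{(t)}$ be the iterates. Put $\psi_t=\psi(s^{(t)})$ and $\mu_t=\operatorname{load}(s^{(t)})$. Lemma 1 and $j\ell_e\le\kappa$ give
$$
\psi_t-\psi_{t+1}\ge\frac{\mu_t^2}{\beta}\,\sigma^\top\big(s^{(t+1)}-s^{(t)}\big).
$$
The stopping rule and the upper bound of Lemma 2 give $\mu_t\ge\max\{\lambda,\xi/(2k)\}$ for every $\xi\le\psi_t$. Therefore
$$
\sigma^\top\big(s^{(t+1)}-s^{(t)}\big)\le\beta\int_{\psi_{t+1}}^{\psi_t}\frac{d\xi}{\max\{\lambda,\xi/(2k)\}^2}.
$$

Let $s$ be the output. Choose $\omega\ge0$ with $2g^\top Az\ge-\omega k$. The lower bound of Lemma 2 gives $\psi(s)\ge-\omega k-\sigma^\top s$. The integrand above has integral $4k/\lambda$ over $[0,\infty)$, and it equals $\lambda^{-2}$ on the negative axis. Summing over $t$ yields
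$$
\sigma^\top s\le\frac{4\beta k}{\lambda}+\frac{\beta}{\lambda^2}\big(\omega k+\sigma^\top s\big).
$$
Since $\lambda^2-\beta=\beta\varepsilon(2+\varepsilon)$ and $\lambda\ge1$, this rearranges to
$$
\sigma^\top s\le\frac{4\lambda+\omega}{\varepsilon(2+\varepsilon)}\,k\le\frac{(4+\omega)\sqrt\beta}{\varepsilon}\,k .
$$
For the point (2) built from an optimal plan, take $\omega=0$. For an optimal solution of (1), take $\omega=2$. The theorem follows from $c^\top s\le\Gamma\,\sigma^\top s$. ∎

### A.3 Proof of Lemma 3

Consider one path of a rigid link, with current $I$, total potential drop $D$, and $t$ reinforced edges. Since $t\le B<q$, some edge of the path is untouched, so $|I|\le\lambda$.

An untouched edge has drop $I$, and a reinforced edge has drop between $0$ and $I$. Hence $|qI-D|\le t\lambda$. The stray current of the link is the sum of $I-D/q$ over its paths. Summing over all paths of all rigid links gives at most $\lambda B/q\le1/\Lambda$. ∎

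### A.4 Proof of Lemma 4

**Part (a).** Use one marked edge $v_0v_1$, and tie $v_1$ to level $P$ with conductance one. Property (F1) holds with $x_{v_1}=P$.

If the marked edge is untouched, then $|J|=|x_{v_0}-x_{v_1}|\le\lambda$. Lemma 3 gives $|x_{v_1}-P|\le\lambda+1$, so $|x_{v_0}-P|\le2\lambda+1$. This subnetwork is both an upper and a lower fuse.

**Part (b).** Put $\eta=1/\Lambda$, so that $\lambda=\sqrt\beta+\eta$. Implied constants below depend only on $\beta$, and in particular not on $T$. We take $\Lambda$ sufficiently large.

*Construction.* Take a path $v_0,\dots,v_T$ of marked edges, where edge $i$ joins $v_{i-1}$ to $v_i$. For $0\le i\le T$, tie $v_i$ to level $P-i$ with conductance
$$
\gamma_i=\eta^2(1+i/T)\in[\eta^2,2\eta^2].
$$
Also tie $v_T$ to level $P-T-1$ with conductance one, and add a unit injection at $v_0$. The potentials $x_{v_i}=P-i$ verify (F1).

The lower fuse uses levels $P+i$ and $P+T+1$, with injection $-1$ at $v_0$. It satisfies the same equations with all deviations and currents negated. It therefore suffices to prove (F2) for the upper fuse.

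*Equations.* Fix an admissible plan and put $p_i=x_{v_i}-(P-i)$. Edge $i$ has conductance $W_i$, drop $\Delta_i=1+p_{i-1}-p_i$, and current $I_i=W_i\Delta_i$. Here $W_i=1$ if the edge is untouched, and $W_i\ge\beta$ otherwise. At the two ends, set
$$I_0=J+1,\qquad p_{T+1}=0,\qquad W_{T+1}=1,\qquad I_{T+1}=\Delta_{T+1}=1+p_T.$$
Define
$$
F_{T+1}=1+p_T,\qquad F_i=F_{i+1}+\gamma_ip_i\quad(0\le i\le T).
$$
Current conservation at $v_i,\dots,v_T$ and Lemma 3 give $|I_i-F_i|\le\eta$ for all $i$.

*Step 1: an energy inequality.* Suppose $p_l>0$ for some index $l$. Let $r>l$ be the first index with $p_r\le0$, which exists because $p_{T+1}=0$. Then $F_l>F_{l+1}>\dots>F_r$.

Moreover $\Delta_r>1$, so $F_r>1-\eta$. The currents $I_{l+1},\dots,I_r$ are therefore positive, and
$$
\Delta_i\le(F_i+\eta)/W_i\qquad(l<i\le r).\tag{3}
$$

Put $Q_i=\gamma_ip_i^2$ for $l\le i<r$, and $Q_r=0$. For $l<i<r$,
$$
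Q_{i-1}-Q_i+\frac{\eta^2}{T}p_i^2=\gamma_{i-1}(p_{i-1}^2-p_i^2)\le2\gamma_{i-1}p_{i-1}(p_{i-1}-p_i)=2(F_{i-1}-F_i)(\Delta_i-1).
$$
Since $p_r\le0<p_{r-1}$, we also have $Q_{r-1}\le2(F_{r-1}-F_r)(\Delta_r-1)$. Summing shows that, for $l\le t<t'\le r$,
$$
Q_t-Q_{t'}+\frac{\eta^2}{T}\sum_{t<i<t'}p_i^2\ \le\ 2\sum_{i=t+1}^{t'}(F_{i-1}-F_i)(\Delta_i-1).\tag{4}
$$

*Step 2: small increments.* Suppose in addition that $F_{l+1}<\beta$. By (3), $\Delta_i-1\le\beta$ for $l<i\le r$. Taking $t'=r$ in (4) gives
$$
\gamma_tp_t^2\le2\beta(F_t-F_r)\le2\beta(\beta+\gamma_tp_t).
$$
Thus $p_t^2\le2\beta^2\Lambda^2+2\beta p_t$, which implies
$$
p_t\le3\beta\Lambda\quad\text{and}\quad F_t-F_{t+1}\le6\beta\eta\qquad(l\le t<r).\tag{5}
$$

*Step 3: the main claim.* Let edge $j$ be untouched, where $1\le j\le T$. We claim that
$$
F_i<\beta-\eta\qquad\text{for all }0\le i\le j.\tag{6}
$$

Suppose not, and let $l\le j$ be the largest index with $F_l\ge\beta-\eta$. Since $F_j\le\lambda+\eta<\beta-\eta$, we have $l<j$ and $F_{l+1}<\beta-\eta$. In particular $p_l>0$. Steps 1 and 2 apply to this $l$, and $F_l=\beta+O(\eta)$.

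We first check that $F_r\le\lambda+\eta$. If $r\ge j$, this follows from $F_r\le F_j$. If $r<j$, the choice of $l$ gives $I_r<\beta$. Since $\Delta_r>1$, edge $r$ must then be untouched, so $I_r\le\lambda$. In both cases,
$$
1-\eta<F_r\le\sqrt\beta+2\eta.\tag{7}
$$

Next, define
$$
V(\xi)=\begin{cases}\xi,&\xi\le\sqrt\beta,\\ \xi/\beta,&\xi>\sqrt\beta.\end{cases}
$$
Let $l<i\le r$ and $\xi\in[F_i,F_{i-1}]$. We compare $\Delta_i$ with $V(\xi)$.

- If $\xi\le\sqrt\beta$, then (3) gives $\Delta_i\le V(\xi)+\eta$.
- If $\xi>\sqrt\beta+(6\beta+2)\eta$, then (5) gives $F_i>\lambda+\eta$. By (7), $i<r$, so $i$ indexes a marked edge. Its current exceeds $\lambda$, so it is reinforced, and (3) again gives $\Delta_i\le V(\xi)+\eta$.
- The remaining values of $\xi$ form an interval of length $O(\eta)$, on which $\Delta_i\le\beta$.

Consequently, (4) yields
$$
Q_t-Q_{t'}+\frac{\eta^2}{T}\sum_{t<i<t'}p_i^2\ \le\ 2\int_{F_{t'}}^{F_t}\big(V(\xi)-1\big)\,d\xi+O(\eta).\tag{8}
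$$

The value $\sqrt\beta$ enters through the equal-area identity
$$
\int_1^\beta\big(V(\xi)-1\big)\,d\xi=\frac{(\sqrt\beta-1)^2}{2}-\frac{(\beta-\sqrt\beta)^2}{2\beta}=0 .
$$
Apply (8) with $(t,t')=(l,r)$. We have $V\ge1$ on $[1,\sqrt\beta]$ and $F_l=\beta+O(\eta)$. Together with (7), these facts bound the right side above by $O(\eta)$. Since $Q_l\ge0=Q_r$,
$$
\sum_{l<i<r}p_i^2=O(T\Lambda).\tag{9}
$$

We now bound the same sum from below. Put $D=\beta-\sqrt\beta$, and consider the indices $l<i<r$ with $F_i\in[\beta-2D/3,\ \beta-D/3]$. By (5) and (7), there are $\Omega(\Lambda)$ of them. For each one, (8) with $(t,t')=(l,i)$ gives
$$
Q_i\ge\frac{(\beta-F_i)^2}{\beta}-O(\eta)=\Omega(1).
$$
Hence $p_i^2=\Omega(\Lambda^2)$ for each such $i$, and the sum in (9) is $\Omega(\Lambda^3)$. This forces $T\ge c'\Lambda^2$ for some $c'=c'(\beta)>0$. Choosing a rational $c_0\in(0,c')$ gives a contradiction, which proves (6).

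*Step 4: conclusion.* If the fuse is not blown, then (6) gives $F_0,F_1<\beta-\eta$. Thus $J=I_0-1<\beta$. Also, either $p_0\le0$, or (5) with $l=0$ gives $p_0\le3\beta\Lambda$. This is (F2) with $C=3\beta$. ∎

### A.5 Proof of Theorem 2

We use the following result of Feige [5], which builds on [12] and the PCP theorem. Consider 3CNF formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. For some constant $\delta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a $\delta$ fraction of the clauses.

**Construction.** Take such a formula with $M$ clauses, and take fuse parameters $(\lambda,\Lambda,T,C)$ from Lemma 4. Fix an integer $R>8C$ such that $R/\kappa$ is an integer, and put
$$B=\delta M\Gamma T/5.$$
Let the rigid length $q$ be the least multiple of $T\Lambda^2$ that exceeds $\lceil\lambda\rceil B\Lambda+4R\Lambda+T$.

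An *adjustable link* is a link of conductance $1/\Lambda$ and length $4R\Lambda$, so it consists of $4R$ paths. The network has three kinds of gadget.

- **Literals.** Each literal $u$ is a node with injection $136R$ and an adjustable link to $o$.
- **Variables.** Each pair $u,\bar u$ has a node $h$, joined to both $u$ and $\bar u$ by rigid links of conductance $8/\Lambda$. This node is the head of an upper fuse at level $\frac52R\Lambda$.
- **Clauses.** Each clause is a node $y$, with adjustable links to $o$ and to its three literals. This node is the head of a lower fuse at level $3R\Lambda$.

Marked edges have price $\Gamma$, and all other edges have price one. The instance is uniform. A rigid link of conductance $\gamma$ has $\gamma q^2$ edges, and the rigid conductances sum to $O(M)$. Therefore
$$
m=O(Mq^2),\qquad q=O(T\Lambda^2+M\Gamma T\Lambda).\tag{10}
$$

**Satisfiable formulas.** The conductance of an adjustable link can be multiplied by any integer $j\ge1$. To do so, add $4R(j-1)/\kappa$ circuits to every edge of one of its paths. This costs $O(j\Lambda)$.

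Fix a satisfying assignment. Give true literals potential $4R\Lambda$ and false literals potential $R\Lambda$. Put every fuse in its state (F1), and interpolate linearly along all links.

Write $\nu\le5$ for the number of occurrences of a literal, and $t\ge1$ for the number of true literals in a clause. Use the following multipliers.

| Adjustable link | Multiplier | Current, in units of $R$ |
|---|---|---|
| true literal → clause | $24$ | $24$ |
| clause → false literal | $3$ | $6$ |
| clause → $o$ | $10t-6$ | $30t-18$ |
| true literal → $o$ | $31-6\nu$ | $124-24\nu$ |
| false literal → $o$ | $148+6\nu$ | $148+6\nu$ |

Each node $h$ passes $12$ units of current from its true literal to its false literal. Current is conserved at clauses, true literals and false literals, respectively, because
$$
24t=6(3-t)+(30t-18),\qquad136=24\nu+12+(124-24\nu),\qquad136+12+6\nu=148+6\nu.
$$
Every fuse has intake zero, and conservation at $o$ follows from $d\perp\mathbf 1$. So these are the electrical potentials of the plan.

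No edge has a drop larger than one in absolute value. There are $O(M)$ adjustable links, so $\mathrm{OPT}\le K$ for some $K=O(M\Lambda)$.

**Formulas far from satisfiable.** Suppose a plan has load at most $\lambda$ and cost less than $B$. It is admissible, and it blows fewer than $\delta M/5$ fuses. In each pair $u,\bar u$, declare the literal with the larger potential to be true, breaking ties arbitrarily.

Consider a clause $y$ whose own fuse and whose three variable fuses are all unblown. By (F2), $x_y\ge(3R-C)\Lambda$, and the net current leaving $y$ through its adjustable links is at most $C$.

Each of these links has conductance at least $1/\Lambda$. So at least one of them ends at a node $u$ with
$$
x_u\ge x_y-C\Lambda\ge(3R-2C)\Lambda>0 .
$$
This node is not the ground, so it is a literal of the clause.

Now apply (F2) and Lemma 3 at the variable node $h$ of $u$. They give
$$
\frac8\Lambda\,(x_u+x_{\bar u}-2x_h)\le C+1,\qquad x_h\le\big(\tfrac52R+C\big)\Lambda .
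$$
Since $C\ge1$ and $R>8C$, it follows that
$$
\frac{x_u+x_{\bar u}}2\le\big(\tfrac52R+2C\big)\Lambda<(3R-2C)\Lambda\le x_u .
$$
Hence $u$ is declared true, and the clause is satisfied.

A blown fuse affects at most five clauses, so the assignment falsifies fewer than $\delta M$ clauses. This is a contradiction. For these formulas, every plan of load at most $\lambda$ therefore costs at least $B$.

**Choice of parameters.** An $(\alpha,\lambda)$-approximation distinguishes the two kinds of formula whenever
$$\alpha<B/K=\Omega(\Gamma T/\Lambda).$$

1. If $\Lambda:=\lfloor1/(\varepsilon\sqrt\beta)\rfloor\ge\Lambda_0$, use Lemma 4(b). Then $(1+\varepsilon)\sqrt\beta\le\lambda$ and $B/K=\Omega(\Gamma/\varepsilon)$. Otherwise $\varepsilon$ is bounded below in terms of $\kappa$. In that case use Lemma 4(a) with $\lambda=\lceil(1+\bar\varepsilon)\sqrt\beta\rceil$, which gives $B/K=\Omega(\Gamma)=\Omega(\Gamma/\varepsilon)$.
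2. Use Lemma 4(b) with $\Gamma=1$ and $\Lambda=M^2$. By (10), $m=O(\Lambda^{17/2})$. Hence $B/K=\Omega(\Lambda)$ exceeds $m^{1/9}$ for large $M$.
3. Use Lemma 4(a) with $\Gamma=M^4$. By (10), $m=O(\Gamma^{11/4})$. Hence $B/K=\Omega(\Gamma)$ exceeds $m^{1/3}$ for large $M$.

In each case the construction takes time polynomial in $M$. ∎

## B Additional Analyses

### B.1 Uncertain demands and several scenarios

Replace $d$ by a matrix $D$ whose columns are orthogonal to $\mathbf 1$. Define the load as $\max_e\|a_e^\top L_s^\dagger D\|_2/\theta_e$, and define OPT accordingly. If $DD^\top=\mathbb E[dd^\top]$ for a random demand $d$, this is the largest root-mean-square line loading.

**Proposition 1.** With this definition, Algorithm 1 returns a plan of load at most $(1+\varepsilon)\sqrt\beta$ and cost at most $(4\Gamma\sqrt\beta/\varepsilon)\,\mathrm{OPT}$.

*Proof.* Use $\varphi(s)=\operatorname{tr}(D^\top L_s^\dagger D)$, and form (2) column by column. Put $k=\sum_e\theta_e\|g_e\|_2$, where $g_e$ is now a row vector. Then $k\le\sigma^\top s^\star$.

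Summing over columns gives Lemma 1 with $\|\Delta_e\|_2^2$ in place of $\Delta_e^2$. It also gives Lemma 2, where the upper bound uses $\langle g_e,\Delta_e\rangle\le\|g_e\|_2\|\Delta_e\|_2$. Appendix A.2 uses only these two lemmas, so it applies with $\omega=0$. ∎

Finally, suppose a plan $s^\star$ meets the limits for each of the demands $d_1,\dots,d_S$. Apply Proposition 1 to $D=S^{-1/2}[d_1\ \cdots\ d_S]$. The resulting plan costs at most $(4\Gamma\sqrt\beta/\varepsilon)\,c^\top s^\star$, and its load is at most $(1+\varepsilon)\sqrt{S\beta}$ in every scenario.
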